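# Proximal Replay: Exact Simulation of Partially Observed Markov Decision Processes from Confounded Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods identify the value of a policy in a partially observed Markov decision process (POMDP) from trajectories logged by a policy that saw the hidden state. They rely on signed weights, which can be averaged but cannot be used for rejection sampling. We ask whether such logs can nevertheless be turned into new episodes with exactly the right distribution, and how many logs this takes. For tabular, time-inhomogeneous POMDPs satisfying rank and positivity conditions, we construct a simulator that no adaptive agent can distinguish from the unknown environment. With probability $1-\beta$ it serves $m$ episodes of horizon $H$ from $O(m+\log(H/\beta))$ logs, with a constant that is polynomial in the remaining parameters. We prove that this order is optimal in $m$, $H$ and $\beta$ jointly, even without confounding. We also show that positivity of the hidden transitions cannot be dropped. Without it, approximate simulation remains polynomial, but one exact episode can require exponentially many logs.

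## 1 Introduction

Off-policy evaluation (OPE) uses data collected under one policy to estimate the mean return of another. In medicine or education the people who chose the logged actions often knew things that were never recorded, so the data are confounded. A POMDP whose logging policy acts on the hidden state is a standard model of this situation. Tennenholtz et al. (2020) and Bennett and Kallus (2021) showed that policy values are identified in it when neighbouring observations are good proxies for the state.

A mean is often not enough. Suppose a hospital is considering a treatment algorithm that keeps learning from successive patients. It wants to know how often the algorithm settles on a bad policy, and how badly the first hundred patients may fare. The direct way to find out is to run the algorithm in a simulator. A fitted simulator passes its estimation error on to every such conclusion. In unconfounded bandits and Markov decision processes (MDPs), this error can be avoided by replaying suitably selected logged transitions. Under confounding, the corresponding selection weights are bridge functions, and these can be negative.

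Bennett and Kallus (2021, Theorem 1) wrote the identification formula as a signed expectation under a *time-independent sampling* measure $\mathcal P_{\rm ind}$, in which each time step comes from a separate trajectory. They then set the formula aside, because $\mathcal P_{\rm ind}$ is not the law of the data. This suggests two questions. Can draws from $\mathcal P_{\rm ind}$ be used to *sample* the target process? And how many logs does an exact draw from $\mathcal P_{\rm ind}$ really require?

We answer both. First, we show that draws from $\mathcal P_{\rm ind}$ yield an exact interactive simulator, at a cost per step that does not grow with the horizon. Second, although the obvious way to make $\ell$ draws from $\mathcal P_{\rm ind}$ uses $\ell H$ logs, we show that $O(\ell+\log H)$ suffice. Together these give $m$ exact episodes from $O(m+\log H)$ logs. After a logarithmic start-up cost, then, each confounded log is worth a fixed fraction of an online experiment, whatever the horizon. Finally, we prove a matching lower bound and show that our positivity condition on transitions is needed.

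## 2 Related Work

The first relevant line of work is OPE in confounded POMDPs, which builds on proximal causal inference (Miao et al., 2018). Besides the papers above, it includes the spectral identification of Nair and Jiang (2021), the minimax estimators of Shi et al. (2022), the model-based approach of Hong et al. (2024), and the horizon analysis of Kuang et al. (2025). These works identify or approximate policy values, and their finite-sample bounds grow at least polynomially in the horizon. We make stronger positivity assumptions and reproduce the whole interaction exactly. Our operator identities are those of Tennenholtz et al. and of spectral learning (Mossel and Roch, 2006; Hsu et al., 2012). The exponential lower bounds of Jajoo (2026) and Luo et al. (2026) concern value estimation under history-dependent logging. Ours concerns exact sampling in a class where approximation is easy.

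Closest in aim is work on unbiased replay, for bandits (Li et al., 2011), MDPs (Mandel et al., 2016) and block MDPs (Tang et al., 2022). It assumes unconfounded actions. When the state cannot be decoded, one can still accept or reject whole episodes, as Mandel et al. do, but the cost is generally exponential in $H$. Oberst and Sontag (2019) and Alomar et al. (2023) generate trajectories from given or fitted models. We know of no earlier exact simulator for an unknown POMDP whose cost is even polynomial in $H$, with or without confounding.

Our tools come from exact simulation. Bernoulli factories (Keane and O'Brien, 1994) transform coins of unknown bias, and we use the doubling theorem of Nacu and Peres (2005). Range-constrained unbiased estimation and multivariate factories are studied by Jacob and Thiery (2015), Dughmi et al. (2017) and Paes Leme and Niazadeh (2026). Randomized Neumann series go back to Forsythe and Leibler (1950). Appendix A assembles these ideas in the form we need. Our sampler for $\mathcal P_{\rm ind}$ uses coupling from the past (Propp and Wilson, 1996) with a bounding chain (Huber, 2004). Our first lower bound uses moment-matching priors (Lepski et al., 1999).

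## 3 Problem Setting

The hidden states, observations, actions and rewards lie in finite sets $\mathcal S,\mathcal O,\mathcal A,\mathcal R$. Write $d=|\mathcal S|$ and $k=|\mathcal O|$. The prior observation $O_0$ and the initial state $S_1$ have an arbitrary joint law.

At each time $t\le H$, the observation $O_t$ and the logged action $A_t$ are drawn independently given $S_t$. Then $R_t$ and $S_{t+1}$ are drawn independently given $(S_t,A_t)$. A final observation $O_{H+1}$ is drawn given $S_{H+1}$. All kernels may depend on $t$. A *log* consists of all these variables except the states. We write $\mathcal P_b$ for the law of this process.

We use the following matrices and vectors.

- $E_t$ is the $d\times k$ emission matrix, with columns $e_{t,o}$.
- $T_{t,a}$ is the transition matrix of action $a$.
- $\Pi_{t,a}$ is the diagonal matrix of logging probabilities $P(A_t=a\mid S_t=s)$, and $T_t=\sum_a\Pi_{t,a}T_{t,a}$.
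- $\mu_t$ is the row vector giving the law of $S_t$ under $\mathcal P_b$.
- $K_t(o,a,r)=\operatorname{diag}_s\{e_{t,o}(s)P(R_t=r\mid s,a)\}\,T_{t,a}$.

If actions $a_1,\dots,a_H$ are imposed, the environment returns $(o_t,r_t)_{t\le H}$ with probability
$$\mu_1K_1(o_1,a_1,r_1)\cdots K_H(o_H,a_H,r_H)\mathbf 1. \tag{1}$$

The *window* at time $t$ is $D_t=(O_{t-1},O_t,A_t,R_t,O_{t+1})$. Its law under $\mathcal P_b$ is $p_t$, and $\mathcal P_{\rm ind}=p_1\otimes\cdots\otimes p_H$. Define the $k\times k$ matrices
$$P_t(z,o)=P(O_{t-1}=z,O_t=o),\qquad P_{t,a}(z,o)=P(O_{t-1}=z,O_t=o,A_t=a).$$

**Assumption 1 (Informative proxies).** The $d$-th singular values of $P_t$, for $t\le H+1$, and of $P_{t,a}$, for $t\le H$, are at least $\kappa>0$. Also $p_t(x)\ge\kappa$ for every $t$ and every window value $x$.

The singular value bounds quantify the usual rank conditions for using $O_{t-1}$ and $O_t$ as proxies. They imply $d\le k$.

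**Assumption 2 (Positive transitions).** All entries of $\mu_1$ and of every $T_{t,a}$ are at least $\varepsilon\in(0,1/2]$.

An *agent* plays $m\ge1$ episodes. At each time $t=1,\dots,H$ it sees $O_t$, chooses an action, and sees $R_t$. It may randomize and may use everything it has seen, including earlier episodes. Its *transcript* is the record of these interactions.

A *simulator* takes the place of the environment. It reads independent logs one at a time and has its own randomness. It knows $\mathcal O,\mathcal A,\mathcal R,H,\kappa,\varepsilon$, but not $d$, the kernels or the logging policy. It is *exact* if the transcript has its true law for every agent and every model satisfying the assumptions. We write $N$ for the number of logs it reads.

Throughout, $M=\max\{2,k,|\mathcal A|,|\mathcal R|,1/\kappa,1/\varepsilon\}$, and $c$ denotes positive absolute constants that may differ between occurrences.

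## 4 Simulation Theory

We first simulate the environment from independent windows. We then show how to obtain such windows from few logs.

### 4.1 Simulation by Time-Independent Sampling and Its Cost

A *window oracle* answers a request for time $t$ with a fresh draw from $p_t$.

**Theorem 1.** Under Assumptions 1 and 2 there is an exact simulator that uses only a window oracle. For every $\beta\in(0,1)$, with probability at least $1-\beta$, it serves $m$ episodes while requesting each time index at most $M^c(m+\log(H/\beta))$ times.

The difficulty is deciding what the simulator should remember. Hidden states are identified only up to relabelling, and the exact belief depends on all earlier kernels. We instead keep a random *label*, which stands for a belief that the simulator never computes. This belief depends only on the label and the current emission matrix, and does so symmetrically in the hidden states. Assumption 2 lets us write every predictive belief as an exact mixture of label beliefs. Each step then requires sampling from a fixed formula in two window laws, which a Bernoulli factory can do. The proof is in Appendix B.

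If each request is served from a new log, Theorem 1 costs order $mH$ logs. We remove the factor $H$ next.

### 4.2 Time-Independent Samples from Few Trajectories

**Theorem 2.** Under Assumptions 1 and 2 there is a procedure that, after reading $n$ logs, outputs $H$ finite lists of windows with the following properties.

1. Reading more logs only extends the lists.
2. The limiting lists are infinite, all their entries are independent, and the entries of list $t$ have law $p_t$.
3. For $\ell\ge1$ and $n\ge M^c(\ell+\log(H/\beta))$, every list has at least $\ell$ entries with probability at least $1-\beta$.

Well-separated windows of one log are nearly independent. To make them exactly independent, we occasionally replace a window by a draw from a correcting distribution. That distribution is built from an outcome bridge function, evaluated at an earlier observation of the same log.

Drawing the correction itself requires exact windows, so the construction is circular. However, each log supplies more windows on average than its corrections consume. Coupling from the past then resolves the circularity, with no initial stock of exact windows. The proof is in Appendix C.

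### 4.3 The Resulting Simulator and Policy Value Estimators

**Theorem 3.** Under Assumptions 1 and 2 there is an exact simulator such that, for every agent playing $m$ episodes and every $\beta\in(0,1)$,
$$P\big(N>M^c(m+\log(H/\beta))\big)\le\beta .$$
In particular, $\mathbb E N\le M^c(m+\log H)$.

*Proof.* Run the simulator of Theorem 1. Answer its $j$-th request for time $t$ with entry $j$ of list $t$ from Theorem 2, reading logs until that entry appears. The limiting lists form a window oracle, so the simulator is exact. The tail bound follows by applying both theorems with $\beta/2$, and integrating it bounds the mean. ∎

Thus any online algorithm can be run on confounded logs with its output distribution unchanged. For example, the average of $m$ simulated returns of any history-dependent policy has exactly the law of the on-policy Monte Carlo estimator. It is unbiased, it never leaves the range of possible returns, and Hoeffding intervals around it are valid in finite samples.

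The sample size $N$ is random. Given a fixed set of $n$ logs, we can stop when they run out. The transcript is then within total variation distance $H\exp(m-n/M^c)$ of its true law.

## 5 Optimality

### 5.1 A Matching Lower Bound

**Theorem 4.** Let $\mathcal O=\mathcal A=\mathcal R=\{0,1\}$, $\kappa\le2^{-11}$, $\varepsilon\le1/4$ and $0<\beta\le1/8$. Consider the agent that always plays action 1. Suppose a simulator reads at most $n$ logs and, in every model satisfying Assumptions 1 and 2, produces an $m$-episode transcript within total variation distance $\beta$ of its true law. Then
$$n+1\ge c\,(m+\log(H/\beta)).$$

An exact simulator with $P(N>n)\le\beta$ in every model becomes such a simulator when truncated. So Theorem 3 has the optimal order in $m$, $H$ and $\beta$, and no exact simulator has a bounded sample size. The models used in the proof are unconfounded. For fixed $M$, confounding therefore changes the minimax cost by at most a constant factor.

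### 5.2 The Role of Positive Transitions

**Theorem 5.** Let $\mathcal O=\mathcal A=\mathcal R=\{0,1\}$, $\kappa\le2^{-11}$ and $0\le\varepsilon\le1/4$, where $\varepsilon=0$ means that Assumption 2 is dropped. For every exact simulator there is a model in which one episode of the agent that always plays action 1 costs
$$1+\mathbb EN\ge\frac{c}{\varepsilon\log(1/\varepsilon)+e^{-H/8}},$$
with $0\log(1/0)=0$.

A horizon-free constant must therefore grow at least almost linearly in $1/\varepsilon$, and without Assumption 2 the cost can be exponential in $H$. The reason is that an agent may preserve a rare hidden state long enough to recognize it, while the logger soon destroys the evidence. This obstruction is specific to exact sampling.

**Proposition 6.** Under Assumption 1 alone, $m$ episodes can be simulated within total variation distance $\beta$ from a number of logs polynomial in $k,|\mathcal A|,|\mathcal R|,1/\kappa,m,H$ and $1/\beta$.

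The three results of this section are proved in Appendix D.

## 6 Conclusion

We showed that time-independent sampling yields an exact simulator for a confounded POMDP, and that $\Theta(m+\log(H/\beta))$ logs are necessary and sufficient under our assumptions. Without positive transitions, exact and approximate simulation are exponentially far apart.

These are results about sample complexity. The exponent in $M^c$ is large, we have not optimized it, and we have not implemented the simulator. A practical version and the sharp dependence on $\kappa$ and $\varepsilon$ remain open, as do continuous observations.

## References

- Alomar, Hamadanian, Nasr-Esfahany, Agarwal, Alizadeh and Shah (2023). CausalSim: A causal framework for unbiased trace-driven simulation. arXiv:2201.01811.
- Bennett and Kallus (2021). Proximal reinforcement learning. arXiv:2110.15332.
- Dughmi, Hartline, Kleinberg and Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.
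- Forsythe and Leibler (1950). Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*
- Hong, Qi and Xu (2024). Model-based reinforcement learning for confounded POMDPs. *ICML*.
- Hsu, Kakade and Zhang (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*
- Huber (2004). Perfect sampling using bounding chains. *Ann. Appl. Probab.*
- Jacob and Thiery (2015). On nonnegative unbiased estimators. *Ann. Statist.*
- Jajoo (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Keane and O'Brien (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*
- Kuang et al. (2025). Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Li, Chu, Langford and Wang (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.
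- Luo et al. (2026). Revealing after overwriting. arXiv:2610.05063.
- Mandel, Liu, Brunskill and Popović (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Miao, Geng and Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Mossel and Roch (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*
- Nacu and Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.
- Nair and Jiang (2021). A spectral approach to off-policy evaluation for POMDPs. Preprint.
- Oberst and Sontag (2019). Counterfactual off-policy evaluation with Gumbel-max structural causal models. arXiv:1905.05824.
- Paes Leme and Niazadeh (2026). Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.
- Propp and Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*.
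- Shi, Uehara, Huang and Jiang (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. arXiv:2111.06784.
- Tang et al. (2022). Towards data-driven offline simulations for online reinforcement learning. arXiv:2211.07614.
- Tennenholtz, Mannor and Shalit (2020). Off-policy evaluation in partially observable environments. arXiv:1909.03739.

## Appendix A. Bounded Unbiased Estimation

This appendix collects the sampling tools used in both constructions. We write $\|\cdot\|$ for the Euclidean or operator norm.

A procedure has *cost* $b\ge1$ if, in every model under consideration, it halts almost surely and its number $V$ of oracle requests satisfies $\mathbb Ee^{V/b}\le2$.

A model-dependent array $F$ is *$B$-estimable* if it has at most $B$ entries and some procedure of cost $B$, which does not know the model, returns an unbiased estimate $\hat F$ whose Frobenius norm is always at most $B$. We take $B\ge2$, and we say *estimable* when $B=M^c$.

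**Lemma 1.** Suppose a procedure makes $V$ calls to subroutines, where $\mathbb Ee^{V/a}\le2$ and $a\ge1$. Suppose each call has cost $b$ conditionally on the past. Then the procedure has cost $2ab$.

*Proof.* Let call $i$ make $v_i$ requests, and put $U=\sum_{i\le V}v_i$. By Jensen's inequality, $\mathbb E[e^{v_i/(ab)}\mid\text{past}]\le e^{1/a}$. Stopping the resulting nonnegative supermartingale gives $\mathbb Ee^{U/(ab)-V/a}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{U/(2ab)}\le\sqrt2$. ∎

Using independent estimates, it follows that the following operations increase $B$ only polynomially: sums of polynomially many terms, products of boundedly many factors, and averages over a parameter with a known distribution.

We use one outside result. By Nacu and Peres (2005, Theorem 1, as restated in their Section 3 with their $\varepsilon=1/16$), a coin of unknown bias $p\in[0,1/4]$ can be turned into a coin of bias $2p$, with a number of flips whose tail is exponential uniformly in $p$.

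Now let $C\ge1$ and $Cp\le1/4$. Apply this doubling $j=\lceil\log_2C\rceil$ times, and multiply the result by a coin of bias $C/2^j$. Every input to a doubling has bias at most $Cp\le 1/4$. By Lemma 1,
$$\text{a coin of bias }Cp\text{ can be obtained at cost }(2C)^c. \tag{2}$$

**Lemma 2.** Let $F$ be $B$-estimable. Let $\mathcal K$ be a known closed convex set that, in every model, contains the Euclidean ball of radius $\alpha\le1$ about $F$. Then $F$ has an unbiased estimator with values in $\mathcal K$ and cost $(B/\alpha)^c$.

Consequently, if $F$ is a $B$-estimable probability vector with entries at least $\alpha$, we can sample from $F$ at cost $(B/\alpha)^c$.

*Proof.* Let $\mathcal K'$ be the set of points whose $\alpha$-ball lies in $\mathcal K$. It is closed and convex, and it contains $F$. Put $w=\alpha/B$. Let $X$ be the mean of $\lceil(4B/w)^2\rceil$ copies of $\hat F$, let $Y$ be its projection onto $\mathcal K'$, and let $U=X-Y$.

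Since $\|U\|\le\|X-F\|$, we have $\|U\|\le2B$ and $\mathbb E\|U\|\le w/4$. For each coordinate $i$, a fresh copy of $U$ gives a coin of bias $\mathbb EU_i^{\pm}/(2B)$, where $U_i^\pm$ are the positive and negative parts. By (2) we obtain coins $\xi_i^\pm$ of bias $\mathbb EU_i^\pm/w\le1/4$.

Return $Y+w(\xi^+-\xi^-)$. Its mean is $\mathbb EY+\mathbb EU=F$. It lies in $\mathcal K$, because the added vector has norm at most $w\sqrt B\le\alpha$. Lemma 1 bounds the cost.

For the last claim, drop one coordinate and take $\mathcal K=\{x\ge0:\sum_ix_i\le1\}$, with radius $\alpha/B$. Then sample from the random probability vector that is returned. ∎

**Lemma 3.** If a matrix $F$ is $B$-estimable and its nonzero singular values are at least $1/B$, then its Moore–Penrose inverse $F^+$ is $B^c$-estimable.

*Proof.* First let $F$ be invertible. Put $G=I-F^\top F/B^2$, so that $\|G\|\le1-B^{-4}$ and
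$$F^{-1}=B^{-2}\sum_{j\ge0}G^jF^\top .$$
Let $\rho=1-B^{-4}/2$. Lemma 2 gives independent unbiased estimates $\hat G_i$ with $\|\hat G_i\|\le\rho$. Draw $J$ with $P(J=j)=(1-\rho)\rho^j$ for $j\ge0$, and return
$$B^{-2}(1-\rho)^{-1}\rho^{-J}\hat G_1\cdots\hat G_J\hat F^\top .$$
This is unbiased and has Frobenius norm at most $2B^3$. Lemma 1 bounds its cost.

In general, let $z$ be uniform on the complex circle $|z|=1/(2B^2)$. The mean of $1/(\lambda-z)$ is $1/\lambda$ if $\lambda\ge B^{-2}$, and is $0$ if $\lambda=0$. Hence
$$F^+=\mathbb E_z[(F^\top F-zI)^{-1}]\,F^\top .$$
The matrix being inverted has singular values at least $1/(2B^2)$. Represent it as a real matrix of twice the size and apply the first case. ∎

## Appendix B. Simulation by Time-Independent Sampling

We first show that the relevant hidden quantities can be handled through estimable arrays. We then construct the labels and prove Theorem 1.

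For a matrix $X$ indexed by the hidden states at times $t$ and $t'$, a column vector $f$ and a row vector $\nu$ at time $t$, write
$$\langle X\rangle=E_t^+XE_{t'},\qquad\langle f\rangle=E_t^+f,\qquad\langle\nu\rangle=\nu E_t .$$
Call such an object *accessible* if its image is estimable.

Let $C_t(z,s)=P(O_{t-1}=z,S_t=s)$. Since $P_t=C_tE_t$ and $\|C_t\|\le1$, the matrix $E_t$ has full row rank and $\|E_t^+\|\le1/\kappa$. Also $\|E_t\|\le\sqrt d$.

Since $E_tE_t^+=I$, the map $\langle\cdot\rangle$ respects products, scalars $\nu Xf$, and traces when $t=t'$. The Moore–Penrose identities give $\langle X\rangle^+=\langle X^{-1}\rangle$ for invertible $X$. By Lemma 3, $X^{-1}$ is therefore accessible whenever $X$ is accessible and $\|X^{-1}\|\le M^c$. Finally, $\langle X\mathbf 1\rangle=\langle X\rangle\mathbf 1$.

**Lemma 4.** Under Assumption 1, for $t\le H$, the following are accessible using only windows of time $t$:
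$$I,\quad K_t(o,a,r),\quad\Pi_{t,a}K_t(o,a,r),\quad T_t,\quad\operatorname{diag}(e_{t,o}),\quad\mathbf 1,\quad\mathbf 1^\top,\quad\mu_t .$$

*Proof.* Fix $(o,a,r)$ and let $Q(z,o')=p_t(z,o,a,r,o')$. The matrices $Q$, $P_t$ and $P_{t,a}$ are estimable from one window. Conditional independence gives
$$Q=C_t\Pi_{t,a}K_t(o,a,r)E_{t+1},\qquad P_{t,a}=C_t\Pi_{t,a}E_t .$$
Both $C_t$ and $C_t\Pi_{t,a}$ have full column rank. Thus
$$P_t^+P_t=\langle I\rangle,\qquad P_{t,a}^+Q=\langle K_t(o,a,r)\rangle,\qquad P_t^+Q=\langle\Pi_{t,a}K_t(o,a,r)\rangle,$$
and these are estimable by Lemma 3.

Summing the last identity over $(a,r)$ gives $\operatorname{diag}(e_{t,o})T_t$. Summing also over $o$ gives $T_t$. The factorization $P_{t+1}=E_t^\top\operatorname{diag}(\mu_t)T_tE_{t+1}$ implies $\|T_t^{-1}\|\le\sqrt d/\kappa$. So $\operatorname{diag}(e_{t,o})$ is accessible.

Lastly, $\langle\mathbf 1\rangle=\langle I\rangle\mathbf 1$, entry $o$ of $\langle\mathbf 1^\top\rangle$ is the trace of $\operatorname{diag}(e_{t,o})$, and $\langle\mu_t\rangle$ is the law of $O_t$. ∎

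Fix $t\le H$ and put $q=\lceil(8k(2\sqrt k/\kappa+10)/\varepsilon)^3\rceil$. A *label* is a pair $(u,j)\in[0,1]^{\mathcal O}\times\{0,\dots,q\}$. With $y_u=E_tu\in[0,1]^{\mathcal S}$, define
$$g_{u,j}(s)=\frac1{1+(qy_u(s)-j)^2},\qquad W_{u,j}(s)=\frac{g_{u,j}(s)}{\sum_{j'}g_{u,j'}(s)},\qquad\omega_{u,j}(s)=\frac{W_{u,j}(s)}{\sum_{s'}W_{u,j}(s')} .$$
We regard $W_{u,j}$ as a column vector. The row vector $\omega_{u,j}$ is the belief that the label stands for. Since $4/5\le\sum_jg_{u,j}(s)\le5$,
$$W_{u,j}(s)\ge\frac1{10q^2},\qquad\omega_{u,j}(s)\ge\frac1{10q^2d}. \tag{3}$$

**Lemma 5.** Let $\nu$ be an accessible probability vector on the states at time $t$, with entries at least $\varepsilon$. At cost $M^c$ we can draw a label such that $\mathbb E\,\omega_{u,j}=\nu$.

*Proof.* Let $u$ be uniform, and define the stochastic matrix $G=\mathbb E_u\sum_jW_{u,j}\,\omega_{u,j}$. For $s\ne s'$,
$$G(s,s')\le\mathbb E_u\sum_j\min\{W_{u,j}(s),W_{u,j}(s')\}.$$

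Rows $s$ and $s'$ of $E_t$ differ by at least $\kappa/\sqrt k$ in some coordinate. Conditioning on the other coordinates of $u$ gives
$$P(|y_u(s)-y_u(s')|<\alpha)\le2\alpha\sqrt k/\kappa .$$
On this event the sum of minima is at most 1. Off it, for each $j$, one of $qy_u(s)$ and $qy_u(s')$ is at least $q\alpha/2$ away from $j$. Each minimum is then at most $5/(q\alpha)^2$, so the sum is at most $10/(q\alpha^2)$. Taking $\alpha=q^{-1/3}$ gives $G(s,s')\le\varepsilon/(8k)$.

The absolute row sums of $I-G$ are thus at most $\varepsilon/4$. By the Neumann series, those of $G^{-1}-I$ are at most $\varepsilon/2$. As $G^{-1}\mathbf 1=\mathbf 1$, it follows that $\nu G^{-1}$ is a probability vector.

Draw $u$ uniformly, and then draw $j$ with probability $\nu G^{-1}W_{u,j}$. This gives $\mathbb E\,\omega_{u,j}=\nu G^{-1}G=\nu$.

It remains to bound the cost. We have
$$\operatorname{diag}(y_u)=\sum_ou_o\operatorname{diag}(e_{t,o}),\qquad\operatorname{diag}(g_{u,j})=\{I+(q\operatorname{diag}(y_u)-jI)^2\}^{-1}.$$
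So $W_{u,j}$, $\omega_{u,j}$, $G$ and $G^{-1}$ arise from the objects of Lemma 4 through boundedly many nested sums, products, averages and inverses. Every inverse has norm at most $M^c$. The probabilities of $j$ are therefore estimable, uniformly in $u$. They are at least $1/(10q^2)$ by (3), and Lemma 2 applies. ∎

*Proof of Theorem 1.* Begin each episode by drawing a label for $\nu=\mu_1$. At time $t$, with current label belief $\omega$, proceed as follows.

1. Emit observation $o$ with probability $\omega e_{t,o}$.
2. Receive action $a$. Emit reward $r$ with probability $\omega K_t(o,a,r)\mathbf 1/\omega e_{t,o}$.
3. If $t<H$, draw a label at time $t+1$ for $\nu=\omega K_t(o,a,r)/\omega K_t(o,a,r)\mathbf 1$.

By Assumption 1, $\mathbf 1^\top K_t(o,a,r)\mathbf 1\ge P(O_t=o,A_t=a,R_t=r)\ge\kappa$. With (3), this gives
$$\omega e_{t,o}\ge\omega K_t(o,a,r)\mathbf 1\ge\kappa/(10q^2d).$$
The vector $\nu$ in step 3 is a mixture of rows of $T_{t,a}$, so its entries are at least $\varepsilon$. By Lemmas 2–5, each draw has cost $b=M^c$, conditionally on the past.

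Fix a sequence of actions. Given the current label, Lemma 5 shows that the next label belief $\omega'$ satisfies
$$\mathbb E[\mathbf 1\{o,r\text{ are emitted}\}\,\omega']=\omega K_t(o,a,r).$$
Induction on $t$ gives (1). Different episodes use fresh randomness. Multiplying by the agent's action probabilities shows that the transcript has its true law.

Windows of time $t$ are used by at most four draws per episode: the observation and reward at $t$, and the labels at $t$ and $t+1$. Their total number $U_t$ therefore satisfies $\mathbb Ee^{U_t/b}\le2^{4m}$. Markov's inequality and a union bound give $\max_tU_t\le b(4m+\log(H/\beta))$ with probability at least $1-\beta$. ∎

## Appendix C. Time-Independent Samples from Few Trajectories

We first construct the correcting distribution. We then use it to define a random map on stacks of windows, and show that this map preserves exactness and makes the stacks grow.

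Let $L\ge2$ be an integer to be chosen, and put
$$\theta=1-\varepsilon,\qquad\Lambda=2L+2,\qquad\delta^2=4\sqrt k\,\kappa^{-2}\theta^L,\qquad t^-=t-L-1 .$$
For $t\ge L+2$, let $I_t=\{t^-,\dots,t\}$.

Every $T_j$ has entries at least $\varepsilon$. By Doeblin's contraction, the rows of $T_i\cdots T_j$ are within total variation distance $\theta^{j-i+1}$ of one another, and hence of any mixture of them.

**Lemma 6.** Suppose $\delta\le1$ and $L+2\le t\le H$. There are distributions $\varrho_t(\cdot\mid o)$ on windows such that, for every $s$ and $x$,
$$(1-\delta^2)P(D_t=x\mid S_{t^-}=s)+\delta^2\,\mathbb E[\varrho_t(x\mid O_{t^-})\mid S_{t^-}=s]=p_t(x). \tag{4}$$
Each can be sampled at cost $b=(ML)^c$, using only windows with times in $I_t$.

*Proof.* Put $T_j^\circ=T_j-\mathbf 1\mu_{j+1}$. Then
$$T_i^\circ\cdots T_j^\circ=T_i\cdots T_j-\mathbf 1\mu_{j+1},$$
and this matrix has absolute row sums at most $2\theta^{j-i+1}$.

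Let $\Omega(s,x)=P(D_t=x\mid S_{t-1}=s)$. Define the bridge function
$$\Delta=\theta^{-L}E_{t^-}^+\,T^\circ_{t^-}\cdots T^\circ_{t-2}\,\Omega,$$
where the product has $L$ factors. It satisfies $|\Delta(o,x)|\le2\sqrt k/\kappa$ and $\sum_x\Delta(o,x)=0$, and
$$\mathbb E[\Delta(O_{t^-},x)\mid S_{t^-}=s]=\theta^{-L}\{P(D_t=x\mid S_{t^-}=s)-p_t(x)\}.$$
Set
$$\varrho_t(x\mid o)=p_t(x)-(1-\delta^2)\frac{\kappa^2}{4\sqrt k}\Delta(o,x).$$
These numbers sum to one over $x$, are at least $\kappa/2$, and satisfy (4).

By Lemma 2, it remains to show that $\Delta$ is $(ML)^c$-estimable. For $x=(z,o,a,r,o')$, column $x$ of $E_{t-1}^+\Omega$ is column $o'$ of
$$\langle\operatorname{diag}(e_{t-1,z})T_{t-1}\rangle\,\langle\Pi_{t,a}K_t(o,a,r)\rangle,$$
which is estimable by Lemma 4.

For the long product, let $Z$ be the matrix with $(L+1)\times(L+1)$ blocks whose only nonzero blocks are $\theta^{-1}\langle T_j^\circ\rangle$, for $j=t^-,\dots,t-2$, placed in order on the superdiagonal. The nonzero blocks of $(I-Z)^{-1}$ are identities and partial products. Each has norm at most $2d/\kappa$, so $\|(I-Z)^{-1}\|\le2d(L+1)/\kappa$. By Lemma 3 this inverse is $(ML)^c$-estimable. Its top right block, multiplied by $E_{t-1}^+\Omega$, is $\Delta$. ∎

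Put $\eta=(1+\theta^{L-1}/\varepsilon)^2-1+\delta/\kappa$. Choose $L=\lceil C\varepsilon^{-1}\log M\rceil$. Then $\theta^L\le M^{-C}$, whereas $b$ and $\Lambda$ are at most $(CM)^c$. For a large enough absolute constant $C$ we therefore have
$$\eta\le\frac1{2b},\qquad\delta\le\frac1{64\,b\Lambda^2}. \tag{5}$$

An *array* consists of $H$ stacks of windows, one for each time. It is *ideal* if all stacks are infinite, all entries are independent, and the entries of stack $t$ have law $p_t$.

One log and some auxiliary randomness define a map $\Phi$ on arrays. Draw a uniform phase modulo $\Lambda$. For each $t\le H$ in that residue class, in increasing order, do the following.

1. If $t\le L+1$, push $D_t$ onto stack $t$ and go to the next $t$.
2. Otherwise take two independent coins of bias $\delta$, a *repair* coin and a *substitution* coin.
3. If the repair coin is heads, run the sampler for $\varrho_t(\cdot\mid O_{t^-})$. Answer its requests by popping the corresponding stacks. If it asks for an empty stack, erase all stacks in $I_t$ and go to the next $t$.
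4. If both coins are heads, push the sampler's output onto stack $t$. Otherwise push $D_t$.

The sets $I_t$ used by one log are disjoint. Every finite sequence of answers has positive probability under the oracle, so $\Phi$ is almost surely defined on every finite array.

Write $X\sqsubseteq X'$ if each stack of $X$ is a top segment of the corresponding stack of $X'$.

**Lemma 7.** If $X\sqsubseteq X'$, then $\Phi(X)\sqsubseteq\Phi(X')$ whenever both are defined. If $X$ is ideal and independent of $\Phi$, then $\Phi(X)$ is ideal.

*Proof.* A repair that finishes on $X$ makes the same pops and has the same output on $X'$. A repair that fails on $X$ leaves empty stacks, which are top segments of any stacks. This proves the first claim.

For the second, condition on the phase. Popping an ideal array implements a window oracle. Any realized sequence of pops is determined by the popped entries and by variables outside the array. Hence the unpopped entries again form an ideal array, independent of the popped entries, the log and the auxiliary randomness.

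Consider the entry pushed at a time $t\ge L+2$. Earlier pushed entries involve the log only up to time $t-\Lambda+1<t^-$. Given those entries and $S_{t^-}$, the law of the new entry is therefore the left side of (4), which is $p_t$. An entry pushed at $t\le L+1$ is the first in its residue class, and it also has law $p_t$. So the pushed entries are independent, have the right laws, and are independent of the unpopped array. ∎

Let $\Phi_1,\Phi_2,\dots$ be the independent maps given by successive logs. After $n$ logs, the procedure outputs the stacks of
$$X^{(n)}=\Phi_1\circ\Phi_2\circ\cdots\circ\Phi_n(\varnothing),$$
read from the top down. Here $\varnothing$ is the array of empty stacks, and the newest log is applied first.

To study the stack heights, fix $n$ and regard each entry as lying face down until it is popped. The *record* of the computation consists of the phases and repair coins used so far, the observations $O_{t^-}$ and auxiliary randomness used by repairs, and the values of popped entries. It does not include substitution coins. The record determines all heights, and it determines which log supplied each entry.

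**Lemma 8.** Whenever an entry is about to be popped from stack $t$, its conditional law given the record is at most $(1+\eta)p_t$ pointwise.

*Proof.* Fix the log $i$ that supplied the entry. Let $\mathcal H$ be the $\sigma$-field generated by:

- all other logs;
- all auxiliary variables except this entry's substitution coin;
- the variables of log $i$ at times outside $[t-L,t+L]$, together with its states $S_{t-L}$ and $S_{t+L}$ where these exist.

Every other window used from log $i$, and every observation of it used in a repair, lies outside $[t-L,t+L]$. So the record up to this pop is $\mathcal H$-measurable, and it suffices to bound the law given $\mathcal H$.

If the two boundary states are $s$ and $s'$, the Markov property gives
$$P(D_t=x\mid\mathcal H)=\sum_{y,y'}P(S_{t-1}=y\mid S_{t-L}=s)\,P(D_t=x,S_{t+1}=y'\mid S_{t-1}=y)\,\frac{P(S_{t+L}=s'\mid S_{t+1}=y')}{P(S_{t+L}=s'\mid S_{t-L}=s)} .$$
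By contraction and Assumption 2, the first factor is at most $(1+\theta^{L-1}/\varepsilon)\mu_{t-1}(y)$, and the ratio is at most $1+\theta^{L-1}/\varepsilon$. If a boundary state does not exist, we omit the conditioning on that side. In all cases,
$$P(D_t=x\mid\mathcal H)\le(1+\theta^{L-1}/\varepsilon)^2p_t(x).$$
The entry equals $D_t$ unless its substitution coin is heads, which has probability $\delta\le(\delta/\kappa)p_t(x)$. ∎

*Proof of Theorem 2.* Let $V$ be the number of requests made by a repair, including a failed request if there is one. By Lemma 8, any sequence of $v$ answers has at most $(1+\eta)^v$ times its probability under the oracle. So, conditionally on the record at the start of the repair, (5) gives
$$P(V>v)\le2(1+\eta)^ve^{-v/b}\le2e^{-v/(2b)} .$$
With $\lambda=1/(4b)$, summing this tail gives $\mathbb Ee^{\lambda V}\le1+2e^\lambda\le4$.

Let $h_t$ be the height of stack $t$, and define
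$$\Psi=\sum_te^{-\lambda h_t},\qquad\Psi_t=\sum_{j\in I_t}e^{-\lambda h_j}.$$
Consider one application of $\Phi$. A given time $t$ is selected with probability $1/\Lambda$, and there are then two cases.

- *No repair is made.* This has probability at least $1-\delta$, and $\Psi$ falls by $(1-e^{-\lambda})e^{-\lambda h_t}$.
- *A repair is made.* If it finishes, each height in $I_t$ falls by at most $V$. If it fails, then $V>h_j$ for some $j\in I_t$, so $1\le e^{\lambda V}\Psi_t$. Either way, each term of $\Psi_t$ becomes at most $e^{\lambda V}\Psi_t$. The expected increase in $\Psi$ is thus at most $4\Lambda\Psi_t$.

We have $\sum_t\Psi_t\le\Lambda\Psi$ and $(1-\delta)(1-e^{-\lambda})\ge\lambda/2$. By (5), the new value $\Psi'$ satisfies
$$\mathbb E[\Psi'\mid\text{record}]\le\Big(1-\frac\lambda{2\Lambda}+4\delta\Lambda\Big)\Psi\le\Big(1-\frac\lambda{4\Lambda}\Big)\Psi .$$
Initially $\Psi=H$. Markov's inequality now gives
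$$P(\text{some stack of }X^{(n)}\text{ has height}<\ell)\le H\exp\Big(\lambda\ell-\frac{n\lambda}{4\Lambda}\Big).$$
This is at most $\beta$ when $n\ge4\Lambda(\ell+4b\log(H/\beta))$. Since $b,\Lambda\le M^c$, part 3 follows.

Since $\varnothing\sqsubseteq\Phi_{n+1}(\varnothing)$, Lemma 7 gives $X^{(n)}\sqsubseteq X^{(n+1)}$. This is part 1.

For part 2, let $\Xi$ be an independent ideal array. By Lemma 7, $\Phi_1\circ\cdots\circ\Phi_n(\Xi)$ is ideal and extends $X^{(n)}$. For fixed $\ell$, its top $\ell$ entries in every stack therefore agree with the limiting lists with probability tending to one as $n\to\infty$. Hence the limiting lists are ideal. ∎

## Appendix D. Proofs of the Optimality Results

Both lower bounds use models of the following form. The states are $\{0,1\}$, and $S_1$ is uniform. Each $O_t$ equals $S_t$ with probability $3/4$, and $O_0$ is another such copy of $S_1$. Action 0 keeps the state with probability $3/4$. Logged actions and rewards do not depend on the state, and each action–reward pair has probability at least $1/8$.

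In such a model $p_t(x)\ge2^{-9}$. The matrices $P_t$ and $P_{t,a}$ have norm at most one, so their second singular values are at least their absolute determinants. These are
$$\det P_1=\tfrac1{16},\qquad\det P_{t+1}=\tfrac14\mu_t(0)\mu_t(1)\det T_t,\qquad\det P_{t,a}=P(A_t=a)^2\det P_t .$$
Since $P(A_t=a)\ge1/4$, Assumption 1 holds with $\kappa=2^{-11}$ whenever
$$\mu_t(0)\mu_t(1)\det T_t\ge1/32\quad\text{for all }t. \tag{6}$$

*Proof of Theorem 4.* Let action 1 redraw the state uniformly. At time $t$ the logger plays it with probability $x_t\in[1/2,3/4]$. Its reward is Bernoulli with mean $1/(4x_t)$, and the reward of action 0 is a fair coin.

The states are uniform and $\det T_t=(1-x_t)/2\ge1/8$. So (6) and Assumption 2 hold. The four action–reward pairs have probabilities
$$\tfrac14,\qquad x_t-\tfrac14,\qquad\tfrac{1-x_t}2,\qquad\tfrac{1-x_t}2 .$$
The probability of any $n$ logs is therefore a polynomial of degree at most $n$ in each $x_t$.

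*Dependence on $H$ and $\beta$.* Let $h=1/(4(n+1))$ and $z_j=1/2+jh$ for $0\le j\le n+1$. Let the priors $\nu_0$ and $\nu_1$ put mass $2^{-n}\binom{n+1}j$ on $z_j$, for even and odd $j$ respectively. They have the same first $n$ moments. Their means of $1/(4x)$ differ by
$$g=2^{-n-2}\sum_j\frac{(-1)^j}{z_j}\binom{n+1}j=2^{-n-2}\,\frac{(n+1)!\,h^{n+1}}{\prod_jz_j}\ge44^{-(n+1)} .$$

Draw $x_1,\dots,x_H$ independently from either prior. The $n$ logs have the same law in both cases, and so does the simulated transcript. The two true transcript laws are thus within total variation distance $2\beta$.

Under these laws, the $H$ rewards of the first episode are independent Bernoulli variables, with means that differ by $g$ between the two cases. A single reward gives $g\le2\beta$. Hoeffding's inequality gives $1-2e^{-Hg^2/2}\le2\beta\le1/4$, so $Hg^2\le2$. Hence $Hg^3\le4\beta$, which yields $\log(H/\beta)\le13(n+1)$.

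*Dependence on $m$.* We may assume $m\ge144$. Take two models that differ only in $x_1$, with first reward means $1/2$ and $1/2-2/\sqrt m$ under action 1. By Hoeffding's inequality, their true transcript laws are at distance at least $1-2e^{-2}$. The laws of the $n$ logs must then be at distance at least $3/4-2e^{-2}$.

The two values of $x_1$ differ by at most $3/\sqrt m$. Bounding Kullback–Leibler (KL) divergence by $\chi^2$ divergence on $(A_1,R_1)$ shows that one log has divergence at most $72/m$. Pinsker's inequality gives $n\ge m/160$. Combining the two bounds proves the theorem. ∎

*Proof of Theorem 5.* Let the logger play action 1 with probability $1/4$, and let all rewards be fair coins. At time 1, action 1 leads to state 1 with probability $y\in[\varepsilon,1/2]$, whatever the current state. At later times it keeps the state with probability $1-\varepsilon$. Then $\det T_t\ge3/8$ and $\mu_t(s)\ge3/16$, so (6) holds. All transition probabilities are at least $\varepsilon$.

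Put
$$\ell=\min\{H-1,\lceil8\log(1/\varepsilon)\rceil\},\qquad\zeta=\ell\varepsilon+e^{-\ell/8},$$
with $\ell=H-1$ if $\varepsilon=0$. Then $\zeta$ is at most an absolute constant times $\varepsilon\log(1/\varepsilon)+e^{-H/8}$. If $\zeta>1/16$ the theorem is trivial, so suppose $\zeta\le1/16$. We compare the models $y=\varepsilon$ and $y=8\zeta$.

*The episodes differ.* Consider the event that at least half of $O_2,\dots,O_{\ell+1}$ equal 1. When the agent always plays 1, the indicator of this event differs from $S_2$ with probability at most $(\ell-1)\varepsilon+e^{-\ell/8}$, given either value of $S_2$. This follows from a union bound and Hoeffding's inequality.

The event thus has probability at most $\zeta$ when $y=\varepsilon$, and at least $4\zeta$ when $y=8\zeta$. Since KL divergence dominates squared Hellinger distance, the episode laws have divergence at least $(2\sqrt\zeta-\sqrt\zeta)^2=\zeta$.

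*The logs barely differ.* Let $F_s$ be the law of the log from time 2 onward, given $S_2=s$. Let $J$ be the length of the initial run of ones in $A_2,\dots,A_H$.

Given the actions, the likelihoods of the first $J+1$ observations under $F_1$ and $F_0$ differ by a factor of at most $3^{J+1}$. The next transition, if there is one, uses action 0, so the rest of the log contributes a factor of at most 3. Thus $F_1/F_0\le3^{J+2}$. Since $P(J=j)\le4^{-j}$,
$$1+\chi^2(F_1\|F_0)=\mathbb E_{F_1}[F_1/F_0]\le9\sum_{j\ge0}(3/4)^j=36 .$$

The parameter $y$ matters only when $A_1=1$, and the rest of the log then has law $(1-y)F_0+yF_1$. So the KL divergence of one log under $y=8\zeta$ from one log under $y=\varepsilon$ is at most
$$\frac{(8\zeta)^2}{1-\varepsilon}\,\chi^2(F_1\|F_0)\le4480\,\zeta^2 .$$

Suppose $\mathbb EN<\infty$ when $y=8\zeta$. By Wald's identity, the divergence of everything the simulator reads is at most $4480\,\zeta^2\,\mathbb EN$. By exactness and data processing it is at least $\zeta$. Hence $\mathbb EN\ge1/(4480\,\zeta)$. ∎

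*Proof of Proposition 6.* Put $\alpha=\beta/(2mH)$. Run the simulator of Theorem 1 with $\varepsilon=\alpha/k$, but before each label draw replace $\nu$ by $(1-\alpha)\nu+\alpha\mathbf 1^\top/d$. This vector is accessible by Lemmas 3 and 4, because $d=\mathbf 1^\top\mathbf 1$. Its entries are at least $\varepsilon$, which was the only use of Assumption 2 in Appendix B.

The result is an exact simulation of the POMDP in which the state is redrawn uniformly with probability $\alpha$ before each observation. By coupling, its transcript is within total variation distance $mH\alpha=\beta/2$ of the true one.

Serve each window request from a new log, and stop after $HM^c(m+\log(2H/\beta))$ logs, with $M$ computed from this $\varepsilon$. By the tail bound in Theorem 1, stopping adds at most $\beta/2$ to the error. ∎
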